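# Sensitivity and Mixing of Quantum Channels with Discounted Kemeny Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gap is the usual tool for estimating how fast an open quantum system relaxes and how stable its steady state is. Without detailed balance, such estimates lose a factor that depends on the dimension $d$. For Markov chains this factor is of order $d$. For quantum channels the known upper bounds are quadratic in $d$, while the known examples are linear. In this paper, we show that the correct exponent is two. Firstly, we bound the sensitivity of the steady state, at every discount factor, by a discounted version of Kemeny's constant. Secondly, we construct unital channels whose nontrivial eigenvalues are all zero, and whose sensitivity and mixing time are nevertheless $\Omega(d^2/\log d)$. Finally, we transfer the construction to Lindblad dynamics and matrix product states. The upper and lower bounds agree up to one logarithmic factor.

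## 1 Introduction

Quantum channels describe noisy devices, dissipative state preparation and the transfer operators of matrix product states. Two basic questions about a channel are how many steps it needs to reach its steady state, and how far that state moves when the channel is perturbed. Both are commonly answered with the inverse spectral gap. For mixing under detailed balance this is justified, up to a logarithm of the smallest steady-state weight [Temme et al., 2010]. In general the relaxation can be much slower than the gap suggests [Mori and Shirai, 2020; Haga et al., 2021].

For a Markov chain on $d$ states, the worst discrepancy is understood. The sensitivity of the steady state is at most Kemeny's constant $\sum_i (1-\lambda_i)^{-1}$, where the sum runs over the $d-1$ nontrivial eigenvalues [Seneta, 1993; Hunter, 2006]. It is therefore at most $d-1$ times the inverse gap, and a pure birth chain attains this order.

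For channels on a $d$-dimensional Hilbert space, the corresponding exponent has remained undetermined. Szehr and Wolf [2013] proved a sensitivity bound with the factor $d^3$, and Szehr [2014] lowered it to $d^2$. The spectral mixing bounds of Szehr et al. [2015] are also quadratic. These arguments treat a channel as an arbitrary power-bounded operator on a space of dimension $d^2$, and make no further use of complete positivity. As far as we know, no example exceeded the classical order $d$. Since the system has only $d$ perfectly distinguishable states, either exponent was plausible.

In this paper, we determine the exponent, and state our sensitivity bound in the form that Ma et al. [2021] developed for reinforcement learning. They treat the discounted and the long-run steady state as one family, indexed by the discount factor, and control the sensitivity of the whole family by Kemeny's constant. For the upper bound, we integrate a discounted Kemeny constant over the discount factor, which gives a quantum counterpart of their bound. For the lower bound, we build a slow linear map in which coherences cancel all nontrivial eigenvalues, and then discount it to obtain a channel. The result shows that a quantum system can be slower, by a factor of order $d/\log d$, than every Markov chain with the same dimension and gap.

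## 2 Preliminaries

### 2.1 Steady States

Let $M_d$ denote the complex $d\times d$ matrices, $d\ge2$, and let $M_d^0$ be the traceless subspace, of dimension $N=d^2-1$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm, and $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance.

A *channel* is a completely positive trace-preserving map $\Phi:M_d\to M_d$. It is *unital* if $\Phi(I)=I$. A channel does not increase the trace norm, and it maps $M_d^0$ into itself. Its *nontrivial eigenvalues* $\lambda_1,\dots,\lambda_N$ are the eigenvalues on $M_d^0$, counted with algebraic multiplicity. They lie in the closed unit disc, and the list is closed under complex conjugation.

We call $\Phi$ *ergodic* if no $\lambda_i$ equals $1$. It then has a unique steady state $\rho_\Phi$. We use two gaps,
$$
\delta(\Phi):=\min_i|1-\lambda_i|,\qquad \Delta(\Phi):=1-\max_i|\lambda_i|.
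$$
When $\Delta(\Phi)>0$, the *mixing time* $t_{\rm mix}(\Phi)$ is the least $t$ such that $D(\Phi^t(\rho),\rho_\Phi)\le 1/4$ for all states $\rho$.

### 2.2 Discounted Steady States

Fix an initial state $\rho_0$ and a discount factor $\gamma\in[0,1]$. The *discounted steady state* $\rho_{\Phi,\gamma}$ of an ergodic channel is the steady state of
$$
X\mapsto \gamma\Phi(X)+(1-\gamma)\operatorname{tr}(X)\rho_0 . \tag{1}
$$
For $\gamma<1$ it equals $(1-\gamma)\sum_{t\ge0}\gamma^t\Phi^t(\rho_0)$, and for $\gamma=1$ it equals $\rho_\Phi$. The map (1) acts as $\gamma\Phi$ on $M_d^0$, so discounting multiplies every nontrivial eigenvalue by $\gamma$.

Let $Z_\gamma$ be the inverse of $\mathrm{id}-\gamma\Phi$ on $M_d^0$. The *sensitivity* of $\Phi$ is
$$
\xi_\gamma(\Phi):=\gamma\max\{\|Z_\gamma X\|_1:\ X=X^*\in M_d^0,\ \|X\|_1=1\}.
$$
The value $\xi:=\xi_1$ is the condition number of Szehr and Wolf [2013].

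### 2.3 The Dimension Factor

The largest possible errors of the gap estimates are
$$
C_{\rm sens}(d):=\sup_\Phi\ \delta(\Phi)\,\xi(\Phi),\qquad
C_{\rm mix}(d):=\sup_\Phi\ \Delta(\Phi)\,t_{\rm mix}(\Phi).
$$
Each supremum runs over the channels on $M_d$ for which the relevant gap is positive. Our problem is to find the growth exponent of these two quantities.

## 3 Unified Perturbation Theory for Discounted and Long-Run Steady States

This section gives the upper bounds. All proofs are in Appendix A.

### 3.1 General Formulation

We start from the channel version of a standard identity [Schweitzer, 1968; Szehr and Wolf, 2013; Ma et al., 2021].

**Lemma 1.** *Let $\Phi,\Phi'$ be ergodic channels with the same initial state, and let $Z_\gamma$ belong to $\Phi$. For every $\gamma\in[0,1]$,*
$$
\rho_{\Phi',\gamma}-\rho_{\Phi,\gamma}=\gamma Z_\gamma(\Phi'-\Phi)(\rho_{\Phi',\gamma}).
$$

Thus $\xi_\gamma$ converts a one-step error into a steady-state error. To bound it, we define the *discounted Kemeny constant* and its centered running maximum:
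$$
\kappa_\gamma:=\operatorname{tr}Z_\gamma=\sum_{i=1}^N\frac1{1-\gamma\lambda_i},\qquad
K_\gamma:=\max_{0\le g\le\gamma}\kappa_g-\frac N2 .
$$
Both are real, and $K_\gamma\ge N/2$ because $\kappa_0=N$. For a Markov chain, the sum $\kappa_1$ is the quantity that Ma et al. write as $\kappa_\pi-1$.

### 3.2 Sensitivity Bound

The classical argument expresses $Z_\gamma$ through mean first passage times and uses their nonnegativity. In its place, we use the fact that an integral of $\kappa_g$ over $g$ measures the size of a rational function that annihilates $\Phi$ on $M_d^0$.

**Proposition 1.** *For every ergodic channel and every $\gamma\in[0,1]$,*
$$
\xi_\gamma\le\gamma\min\Big\{\frac1{1-\gamma},\ \frac52K_\gamma\Big\},
\qquad K_\gamma\le\sum_{i=1}^N\frac1{|1-\lambda_i|}.
$$

**Remark 1.** In particular $\xi\le \frac52N/\delta$, which recovers the quadratic dependence obtained by Szehr [2014]. Proposition 1 is stronger when few eigenvalues are close to $1$. If all but $k$ of them satisfy $|1-\lambda_i|\ge1/2$, then $\xi\le\frac52k/\delta+5N$.

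Lemma 1 and Proposition 1 together give the perturbation bound.

**Theorem 1.** *Let $\Phi,\Phi'$ be ergodic channels with the same initial state, and let $K_\gamma$ belong to $\Phi$. For every $\gamma\in[0,1]$, the state $\rho'=\rho_{\Phi',\gamma}$ satisfies*
$$
D(\rho',\rho_{\Phi,\gamma})\le\gamma\min\Big\{\frac1{1-\gamma},\ \frac52K_\gamma\Big\}\,D\big(\Phi'(\rho'),\Phi(\rho')\big).
$$

We also record a mixing bound. Its quadratic order is known [Szehr et al., 2015], and we include a short proof for completeness.

**Proposition 2.** *If $\Delta(\Phi)>0$, then $t_{\rm mix}(\Phi)\le 8N/\Delta(\Phi)$.*

When all nontrivial eigenvalues vanish, $\kappa_\gamma=d^2-1$: each matrix dimension adds one unit of time to Kemeny's constant. Most of these dimensions are coherences. The next section shows that they can really be used to slow the channel down.

## 4 Slow Channels with Zero Nontrivial Spectrum

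The construction has three steps. We begin with a slow channel whose nonzero nontrivial eigenvalues are evenly spaced on a circle. We then move all of them to zero by a very small perturbation. Finally, we discount to restore complete positivity.

Let $d\ge24$, let $m$ be the largest odd integer with $m\le d/3$, and put
$$
n=d-m,\qquad \varepsilon=d^{-5},\qquad r=\varepsilon^{2/m},\qquad p=1-r,\qquad \omega=e^{2\pi \mathrm i/m}.
$$
Since $m>d/3-2$ and $r=e^{-10\ln d/m}\le e^{-2/d}\le1-1/d$, we have
$$
\frac d4\le m\le\frac d3,\qquad n\ge2m,\qquad \frac1d\le p\le\frac{10\ln d}m. \tag{2}
$$

### 4.1 The Base Channel

Split $\mathbb C^d=O\oplus W$, with orthonormal bases $o_0,\dots,o_{m-1}$ of $O$ and $w_1,\dots,w_n$ of $W$. Let $I_O$ be the projection onto $O$, and define the states
$$
\sigma=\frac{I_O}m,\qquad \mu_i=\frac1i\sum_{k=1}^i|w_k\rangle\langle w_k|\quad(1\le i\le n).
$$
Let
$$
U=\sum_{y=0}^{m-1}\omega^y|o_y\rangle\langle o_y|,\qquad
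B=\sum_{i=1}^{n-1}\sqrt{\frac i{i+1}}\,|w_{i+1}\rangle\langle w_i| .
$$
The base channel is
$$
\Phi_0(X)=r\,UXU^*+BXB^*+\sum_s\langle s|X|s\rangle J_s, \tag{3}
$$
where $s$ runs over the $d$ basis vectors and
$$
J_{o_y}=p\,|o_{y+1}\rangle\langle o_{y+1}|\quad (y<m-1),\qquad J_{o_{m-1}}=p\,\mu_n,
$$
$$
J_{w_i}=\frac{\mu_i}{i+1}\quad (i<n),\qquad J_{w_n}=\mu_n .
$$

In $O$ the system climbs a ladder of $m$ levels, advancing with probability $p$ per step, and then enters $W$. The climb takes about $m/p$ steps, which is of order $d^2/\log d$. The populations in $W$ follow the doubly stochastic chain of Jerison [2013, Example 2.4], whose nontrivial eigenvalues are zero. We implement the forward moves of this chain coherently, so the off-diagonal entries of $W$ can carry signals.

### 4.2 Eigenvalue Cancellation

Each ladder level contributes an eigenvalue $r$, which is close to $1$. The phases in $U$ complete it to a ring $r,r\omega,\dots,r\omega^{m-1}$. To display the rings, we use the phase-point operators of Wootters [1987],
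$$
F_{x,y}=\sum_{a=0}^{m-1}\omega^{2ax}\,|o_{y+a}\rangle\langle o_{y-a}|\qquad(0\le x,y\le m-1),
$$
with indices modulo $m$. They satisfy $UF_{x,y}U^*=F_{x+1,y}$. For fixed $y$, a full turn around the ring therefore has weight $r^m=\varepsilon^2$.

We cancel this turn by a second path with the same length and weight $-\varepsilon^2$. Each ring needs its own path, and the off-diagonals of $W$ supply $m$ of them:
$$
G_{j,y}=\frac{|w_j\rangle\langle w_{j+y+1}|+|w_{j+y+1}\rangle\langle w_j|}{\sqrt{j(j+y+1)}}\qquad(1\le j\le m,\ \ 0\le y\le m-1).
$$
These are well defined because $n\ge2m$. Put $H_y=G_{m-1,y}/\operatorname{tr}(G_{m-1,y}^2)$ and
$$
\mathcal E(X)=\sum_{y=0}^{m-1}\Big[\frac{\operatorname{tr}(F_{0,y}X)}m\,G_{1,y}-\operatorname{tr}(H_yX)\,(F_{0,y}-\mu_n)\Big],\qquad
\Phi_1=\Phi_0+\varepsilon\mathcal E. \tag{4}
$$
The first term copies a signal from ring $y$ into path $y$. The second returns it with the opposite sign, and the correction $\mu_n$ keeps the trace unchanged.

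**Proposition 3.** *The map $\Phi_1$ preserves traces and Hermiticity, fixes $\mu_n$, and is nilpotent on $M_d^0$.*

The rings and paths occupy about $2m^2$ linear dimensions. A Markov chain needs one state for each linear dimension, whereas here they fit into a Hilbert space of dimension about $3m$.

### 4.3 Discounting

The map $\Phi_1$ need not be positive. However, the restart term in (1) has a positive definite Choi matrix when $\rho_0$ has full rank, and discounting preserves nilpotency. We choose $\rho_0$ so that the result is also unital:
$$
\gamma_0=\frac1{1+2p/n},\qquad
\rho_0=\frac{I-\gamma_0\Phi_1(I)}{(1-\gamma_0)d},\qquad
\Phi_\star(X)=\gamma_0\Phi_1(X)+(1-\gamma_0)\operatorname{tr}(X)\rho_0. \tag{5}
$$

**Proposition 4.** *The map $\Phi_\star$ is a unital channel whose nontrivial eigenvalues are all zero. The Choi matrix of $\Phi_\star-\gamma_0\Phi_0$ is positive definite. Moreover,*
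$$
D(\sigma,I/d)\ge\frac23,\qquad D(\Phi_\star(\sigma),\sigma)\le\theta:=\frac{2p}m\le\frac{320\ln d}{d^2}.
$$

So $\sigma$ is far from the steady state and almost stationary, although the spectrum is that of the completely depolarizing channel. This gives our main result.

**Theorem 2.** *Let $d\ge24$ and $0<\delta\le1$. The unital channel $\Phi=(1-\delta)\,\mathrm{id}+\delta\Phi_\star$ has all nontrivial eigenvalues equal to $1-\delta$, and*
$$
\xi_\gamma(\Phi)\ge\frac{\gamma}{1-\gamma+480\,\delta\,d^{-2}\ln d}\quad(0\le\gamma\le1),\qquad
t_{\rm mix}(\Phi)\ge\frac{d^2}{768\,\delta\ln d}.
$$
*Consequently,*
$$
\frac{d^2}{480\ln d}\le C_{\rm sens}(d)\le\frac52\,d^2,\qquad
\frac{d^2}{768\ln d}\le C_{\rm mix}(d)\le8\,d^2 .
$$

**Remark 2.** For these channels Proposition 1 is tight within a factor $O(\log d)$, simultaneously for all discount factors and all gaps. Their steady state is maximally mixed, so the slowness does not come from very small steady-state weights.

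**Remark 3.** The sensitivity is realized by physical perturbations. The Choi matrix of $\Phi$ is positive definite, so $\Phi'(X)=\Phi(X)+\eta\operatorname{tr}(X)(\sigma-\Phi(\sigma))$ is a channel for small $\eta>0$. Substitution shows that its steady state is $I/d+\eta(\sigma-I/d)$. Every output state changes by at most $\eta\delta\theta$ in trace distance, while the steady state moves by at least $2\eta/3$.

## 5 Related Work

Kemeny's constant goes back to Kemeny and Snell [1960], and its role as a condition number to Seneta [1993] and Hunter [2006]. Zhang and Ross [2021] applied it to average-reward policy improvement, and Ma et al. [2021] extended that bound to all discount factors. Theorem 1 has the form of the latter bound. Other dimension-dependent spectral estimates for nonreversible chains concern mixing [Jerison, 2013] and edge expansion [Mehta and Schulman, 2020]. The effect of restarts on the spectrum is familiar from PageRank [Langville and Meyer, 2004].

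The closest quantum results are the upper bounds of Szehr and Wolf [2013], Szehr [2014] and Szehr et al. [2015]. They rest on interpolation with Blaschke products, a method developed for matrix estimates by Nikolski [2006] and Davies and Simon [2006]. Our proof of Proposition 1 uses the same method. What we add is the identification of the size of the Blaschke product with an integral of $\kappa_g$.

Ahlbrecht et al. [2012] showed that a channel can need $d^2-1$ steps to forget its input exactly. That statement concerns the size of a Jordan block. It is attained by small perturbations of the completely depolarizing channel, which mix in one step. Theorem 2 keeps a constant trace distance for $\Omega(d^2/\log d)$ steps. A nearly quadratic quantum advantage of a different kind is known for the precision of clocks [Woods et al., 2022], where no gap is prescribed.

## 6 Applications

### 6.1 Lindblad Dynamics

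Say that a Lindblad generator $\mathcal L$ on $M_d$ has gap $\Delta>0$ if the largest real part of its eigenvalues on $M_d^0$ is $-\Delta$. Its mixing time is defined as before, with $e^{t\mathcal L}$ in place of $\Phi^t$.

**Corollary 1.** *Every Lindblad generator with gap $\Delta$ has mixing time at most $4d^2/\Delta$. For $d\ge24$, the generator $\Delta(\Phi_\star-\mathrm{id})$ has gap $\Delta$ and mixing time at least $d^2/(768\,\Delta\ln d)$.*

### 6.2 Matrix Product States

Kraus operators $(A_a)$ of a unital channel define a translation-invariant matrix product state with bond dimension $d$, whose transfer operator is that channel [Fannes et al., 1992]. Measuring $k$ consecutive sites gives the word $a_1\dots a_k$ with probability
$$
\frac1d\operatorname{tr}\big(A_{a_k}\cdots A_{a_1}A_{a_1}^*\cdots A_{a_k}^*\big).
$$
The correlation length is conventionally defined as $-1/\ln\max_i|\lambda_i|$.

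**Corollary 2.** *For $d\ge24$, there are a matrix product state with bond dimension $d$ and correlation length zero, and a one-site projection $Q$, such that*
$$
\langle Q_0Q_k\rangle-\langle Q_0\rangle\langle Q_k\rangle\ge\frac1{16}\qquad\text{for all }1\le k\le\frac{d^2}{1000\ln d}.
$$

## 7 Conclusion

We have determined the exponent of the dimension factor in spectral estimates for quantum channels. It equals two, for both sensitivity and mixing, whereas it equals one for Markov chains. The sensitivity is bounded at every discount factor by discounted Kemeny constants, and an explicit discounted channel nearly attains this bound. We have not closed the remaining logarithmic gap: the exact orders of $C_{\rm sens}(d)$ and $C_{\rm mix}(d)$ lie between $d^2/\log d$ and $d^2$.

## A Proofs

### A.1 Preliminaries

**Choi matrices.** A linear map $\Psi$ on $M_d$ is completely positive if and only if its Choi matrix
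$$
C(\Psi)=\sum_{s,s'}|s\rangle\langle s'|\otimes\Psi(|s\rangle\langle s'|)
$$
is positive semidefinite [Choi, 1975]. The map $X\mapsto\operatorname{tr}(HX)Y$ has Choi matrix $H^{\mathsf T}\otimes Y$, whose norm is $\|H\|\,\|Y\|$.

**Phase-point operators.** Replacing $a$ by $-a$ in the definition shows that $F_{x,y}$ is Hermitian. Multiplying out gives $F_{x,y}^2=I_O$, so $\|F_{x,y}\|=1$. Since $m$ is odd, only the term $a=0$ is diagonal. Hence the diagonal part of $F_{x,y}$ is $|o_y\rangle\langle o_y|$, and its trace is $1$.

The entries of $F_{x,y}$ lie in positions whose two indices add up to $2y$ modulo $m$. Different values of $y$ therefore occupy disjoint positions. Summing roots of unity gives
$$
\operatorname{tr}(F_{x,y}F_{x',y'})=m\,\mathbf 1[x=x',\,y=y'],\qquad
\sum_xF_{x,y}=m\,|o_y\rangle\langle o_y|. \tag{6}
$$
In particular, these $m^2$ matrices form an orthogonal basis of the operators on $O$.

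### A.2 Main Results

In the first two lemmas, $A$ is a linear operator of norm at most $1$ on a complex normed space of dimension $N$, with eigenvalues $\alpha_1,\dots,\alpha_N$.

**Lemma A.1.** *Suppose that no $\alpha_i$ equals $1$ and that the list is closed under conjugation. Then*
$$
\|(\mathrm{id}-A)^{-1}\|\le\frac52K,\qquad\text{where } K=\max_{0\le g\le1}\sum_i\frac1{1-g\alpha_i}-\frac N2 .
$$

*Proof.* Taking $g=0$ shows $K>0$. Fix $q\in(0,1)$ and let
$$
b(z)=\prod_{i=1}^N\frac{(z-\alpha_i)(1-q\alpha_i)}{(1-q\alpha_iz)(1-\alpha_i)} .
$$
This function is analytic for $|z|<1/q$ and satisfies $b(1)=1$. By the Cayley–Hamilton theorem, $b(A)=0$. Hence
$$
f(z)=\frac{1-b(z)}{1-z}=\sum_{t\ge0}c_tz^t
$$
is analytic in the same disc, and $f(A)=(\mathrm{id}-A)^{-1}$. Since $\|A\|\le1$, it suffices to bound $\sum_t|c_t|$.

On the circle $|z|=q^{-1/2}$ we have $|1-q\bar\alpha z|=q^{1/2}|z-\alpha|$ for every $\alpha$. Because the eigenvalues are closed under conjugation, $|b|$ is constant on this circle, with value
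$$
M=q^{-N/2}\prod_i\frac{|1-q\alpha_i|}{|1-\alpha_i|}.
$$
Differentiating $\ln\big(g^{-N/2}\prod_i|1-g\alpha_i|\big)$ in $g$ and integrating from $q$ to $1$ gives
$$
\ln M=\int_q^1\Big(\sum_i\frac1{1-g\alpha_i}-\frac N2\Big)\frac{dg}g\le K\ln\frac1q. \tag{7}
$$

On the same circle, $|1-b|^2=1+M^2-2\operatorname{Re}b$. The right side is harmonic inside the circle and equals $M^2-1$ at the point $1$. The Poisson kernel for that point is $(q^{-1}-1)/|1-z|^2$. Parseval's identity and the Poisson formula therefore yield
$$
\sum_t|c_t|^2q^{-t}
=\frac1{2\pi}\int_0^{2\pi}\big|f(q^{-1/2}e^{\mathrm i\varphi})\big|^2\,d\varphi
=\frac{M^2-1}{q^{-1}-1}.
$$
Write $q=e^{-u}$. The Cauchy–Schwarz inequality and (7) give
$$
\sum_t|c_t|\le\frac{\sqrt q}{1-q}\sqrt{M^2-1}
=\frac{\sqrt{M^2-1}}{2\sinh(u/2)}\le\frac{\sqrt{e^{2Ku}-1}}u .
$$
Choose $u=4/(5K)$. Since $e^{8/5}<5$, the last expression is less than $5K/2$. ∎

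**Lemma A.2.** *If $|\alpha_i|\le1/e$ for all $i$, then $\|A^{4N}\|\le1/4$.*

*Proof.* Let $t=4N$. Newton's interpolation formula for $z^t$ and the Cayley–Hamilton theorem give
$$
A^t=\sum_{j=0}^{N-1}h_{t-j}(\alpha_1,\dots,\alpha_{j+1})\prod_{i=1}^j(A-\alpha_i\,\mathrm{id}).
$$
Here $h_{t-j}$ is the complete homogeneous symmetric polynomial of degree $t-j$, which has $\binom tj$ monomials in $j+1$ variables. As $1/e<3/8$,
$$
\|A^t\|\le\sum_{j<N}\binom tj\Big(\frac38\Big)^{t-j}\Big(\frac{11}8\Big)^j
\le11^{N-1}\Big(\frac38+\frac18\Big)^t=\frac{11^{N-1}}{16^N}\le\frac14. \qquad ∎
$$

**Lemma A.3.** *The map $\Phi_0$ is a channel with the following properties.*

1. *$\Phi_0(\mu_j)=\mu_{j+1}$ for $j<n$, and $\Phi_0(\mu_n)=\mu_n$.*
2. *If $I_OXI_O=0$, then $\Phi_0^n(X)=\operatorname{tr}(X)\mu_n$.*
3. *$\Phi_0(I)-I=\Phi_0(I_O)-I_O=p\,(\mu_n-|o_0\rangle\langle o_0|)$.*
4. *$\Phi_0(F_{x,y})=rF_{x+1,y}+J_{o_y}$, and $\Phi_0(G_{j,y})=G_{j+1,y}$ for $j<m$.*

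*Proof.* Every term of (3) is completely positive. The trace is preserved because
$$
rU^*U+B^*B+\sum_s\operatorname{tr}(J_s)|s\rangle\langle s|=I.
$$

(1) The map $\Phi_0$ sends diagonal matrices on $W$ to diagonal matrices on $W$. Let $j<n$. For $k\le j$, the $k$-th diagonal entry of $\Phi_0(j\mu_j)$ is
$$
\frac{k-1}k+\sum_{i=k}^j\frac1{i(i+1)}=\frac j{j+1}.
$$
The entry $k=j+1$ is also $j/(j+1)$, and later entries vanish. Thus $\Phi_0(\mu_j)=\mu_{j+1}$. Finally, $n\mu_n=(n-1)\mu_{n-1}+|w_n\rangle\langle w_n|$ is mapped to $(n-1)\mu_n+\mu_n$.

(2) Entries between $O$ and $W$ vanish after one step. Off-diagonal entries within $W$ evolve by $X\mapsto BXB^*$ and stay off the diagonal, so they vanish after $n$ steps. The diagonal part of $X$ is a linear combination of the $\mu_j$, and (1) applies to it.

(3) The formula for $I_O$ follows directly from (3). The remainder $I-I_O=n\mu_n$ is fixed.

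(4) The first formula follows from $UF_{x,y}U^*=F_{x+1,y}$ and the diagonal part of $F_{x,y}$. For the second, note that $G_{j,y}$ has zero diagonal and that $B$ maps $w_i/\sqrt i$ to $w_{i+1}/\sqrt{i+1}$ for $i<n$. ∎

**Proof of Lemma 1.** Write $\rho=\rho_{\Phi,\gamma}$ and $\rho'=\rho_{\Phi',\gamma}$. Subtracting their fixed-point equations gives
$$
(\mathrm{id}-\gamma\Phi)(\rho'-\rho)=\gamma(\Phi'-\Phi)(\rho').
$$
The difference $\rho'-\rho$ is traceless, so we may apply $Z_\gamma$. ∎

**Proof of Proposition 1.** For $\gamma<1$, the Neumann series gives $\|Z_\gamma\|\le1/(1-\gamma)$. Lemma A.1, applied to $A=\gamma\Phi$ on $(M_d^0,\|\cdot\|_1)$, gives $\|Z_\gamma\|\le\frac52K_\gamma$ for all $\gamma\in[0,1]$.

For the second claim, let $|\lambda|\le1$, $\lambda\ne1$ and $0\le g\le1$. We have $(1+g)(1-\lambda)=(1-g\lambda)+(g-\lambda)$ and $|g-\lambda|\le|1-g\lambda|$. Hence $(1+g)|1-\lambda|\le2|1-g\lambda|$, and
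$$
\operatorname{Re}\frac1{1-g\lambda}-\frac12=\frac{1-|g\lambda|^2}{2|1-g\lambda|^2}\le\frac{1+g}{2|1-g\lambda|}\le\frac1{|1-\lambda|}.
$$
Summing over the eigenvalues finishes the proof. ∎

**Proof of Theorem 1.** The matrix $(\Phi'-\Phi)(\rho')$ is Hermitian and traceless. Take trace norms in Lemma 1 and apply Proposition 1. ∎

**Proof of Proposition 2.** Let $k=\lceil1/\Delta\rceil\le2/\Delta$. The eigenvalues of $\Phi^k$ on $M_d^0$ have modulus at most $(1-\Delta)^k\le1/e$. By Lemma A.2, every state $\rho$ satisfies
$$
D(\Phi^{4Nk}(\rho),\rho_\Phi)\le\tfrac14D(\rho,\rho_\Phi)\le\tfrac14. \qquad ∎
$$

**Proof of Proposition 3.** All matrices in (4) are Hermitian, and $G_{1,y}$ and $F_{0,y}-\mu_n$ are traceless. Hence $\Phi_1$ preserves Hermiticity and traces.

For $0\le y\le m-1$, let
$$
\mathcal V_y=\operatorname{span}\{F_{0,y},\dots,F_{m-1,y},\ G_{1,y},\dots,G_{m-1,y}\}.
$$
The listed matrices, over all $y$, are pairwise orthogonal for the Hilbert–Schmidt inner product. Let $\mathcal N$ be the orthogonal complement of $\bigoplus_y\mathcal V_y$. It contains $\mu_n$ and every $G_{m,y}$, and $\mathcal E$ vanishes on it. In particular, $\Phi_1(\mu_n)=\mu_n$.

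*Step 1: the subspace $\mathcal N$ is invariant.* Let $X\in\mathcal N$. Then $I_OXI_O=0$ by (6), and (3) shows that $\Phi_0(X)$ also has zero $O$-block. Moreover,
$$
\operatorname{tr}\big(G_{j,y}\Phi_0(X)\big)=\operatorname{tr}(B^*G_{j,y}B\,X).
$$
The matrix $B^*G_{j,y}B$ is zero for $j=1$ and is a multiple of $G_{j-1,y}$ otherwise. So this trace vanishes for $j\le m-1$, and $\Phi_1(X)=\Phi_0(X)\in\mathcal N$. Lemma A.3(2) now gives
$$
\Phi_1^n(X)=\operatorname{tr}(X)\mu_n\qquad(X\in\mathcal N). \tag{8}
$$

*Step 2: a triangular form.* Let $\mathcal T_y=\mathcal N\oplus\bigoplus_{y'\ge y}\mathcal V_{y'}$, so that $\mathcal T_0=M_d$ and $\mathcal T_m=\mathcal N$. We have $J_{o_y}\in\mathcal T_{y+1}$, by (6) when $y<m-1$ and because $\mu_n\in\mathcal N$ when $y=m-1$. By Lemma A.3(4) and (4), the following relations hold modulo $\mathcal T_{y+1}$:
$$
\begin{aligned}
\Phi_1(F_{x,y})&\equiv rF_{x+1,y}+\varepsilon\,\mathbf 1[x=0]\,G_{1,y},\\
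\Phi_1(G_{j,y})&\equiv G_{j+1,y}\qquad(1\le j\le m-2),\\
\Phi_1(G_{m-1,y})&\equiv-\varepsilon F_{0,y}.
\end{aligned}
$$
Thus every $\mathcal T_y$ is invariant under $\Phi_1$.

*Step 3: each diagonal block is nilpotent.* Fix $y$. Put $E_0=F_{0,y}$ and $E_j=r^jF_{j,y}+\varepsilon G_{j,y}$ for $1\le j\le m-1$. Then
$$
G_{1,y},\dots,G_{m-1,y},\ E_0,\dots,E_{m-1}
$$
is a basis of $\mathcal V_y$. Modulo $\mathcal T_{y+1}$, the map $\Phi_1$ sends each member of this list, except the last, to a multiple of the next. For the last member,
$$
\Phi_1(E_{m-1})\equiv(r^m-\varepsilon^2)F_{0,y}=0.
$$
Hence $\Phi_1^{2m-1}(\mathcal T_y)\subseteq\mathcal T_{y+1}$.

It follows that $\Phi_1^{m(2m-1)}$ maps $M_d$ into $\mathcal N$. Since traces are preserved, (8) shows that $\Phi_1^{m(2m-1)+n}$ vanishes on $M_d^0$. ∎

**Proof of Proposition 4.** By Proposition 3, $\rho_0$ is Hermitian with trace $1$. So $\Phi_\star$ preserves traces, and (5) gives $\Phi_\star(I)=I$. On $M_d^0$ it equals $\gamma_0\Phi_1$, which is nilpotent.

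Next we check complete positivity. We have
$$
\|F_{0,y}\|=1,\qquad\|G_{1,y}\|\le1,\qquad\|H_y\|=\tfrac12\sqrt{(m-1)(m+y)}\le m .
$$
Also $\|F_{0,y}-\mu_n\|=1$, because the two matrices have orthogonal supports. From (4),
$$
\|C(\mathcal E)\|\le m\Big(\frac1m+m\Big)=m^2+1,\qquad
\|\mathcal E(I)\|=\Big\|\frac1m\sum_yG_{1,y}\Big\|\le1 .
$$
Together with Lemma A.3(3), this gives $\Phi_1(I)\preceq(1+p/n+\varepsilon)I$. Since $\gamma_0^{-1}=1+2p/n$,
$$
(1-\gamma_0)\rho_0=\frac{\gamma_0}d\big(\gamma_0^{-1}I-\Phi_1(I)\big)\succeq\frac{\gamma_0}d\Big(\frac pn-\varepsilon\Big)I. \tag{9}
$$
Therefore
$$
C(\Phi_\star-\gamma_0\Phi_0)=\gamma_0\varepsilon\,C(\mathcal E)+I\otimes(1-\gamma_0)\rho_0
\succeq\frac{\gamma_0}d\Big(\frac pn-\varepsilon\,(1+d+dm^2)\Big)I\otimes I .
$$
By (2), $p/n\ge d^{-2}$, while $\varepsilon(1+d+dm^2)<\varepsilon d^3=d^{-2}$. So this Choi matrix is positive definite. Adding the completely positive map $\gamma_0\Phi_0$ shows that $\Phi_\star$ is a channel. By (9), $\rho_0$ is a state.

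It remains to estimate the two distances. First, $D(\sigma,I/d)=1-m/d\ge2/3$. Second, $\Phi_1$ fixes $\mu_n$, so
$$
\Phi_\star(\mu_n)-\mu_n=(1-\gamma_0)(\rho_0-\mu_n).
$$
Since $m\sigma+n\mu_n=I$ is fixed by $\Phi_\star$, and $1-\gamma_0\le2p/n$,
$$
D(\Phi_\star(\sigma),\sigma)=\frac nm(1-\gamma_0)D(\rho_0,\mu_n)\le\frac{2p}m\le\frac{20\ln d}{m^2}\le\frac{320\ln d}{d^2}. \qquad ∎
$$

**Proof of Theorem 2.** By Proposition 4, $\Phi$ is a unital channel, its nontrivial eigenvalues equal $1-\delta$, and $D(\Phi(\sigma),\sigma)\le\delta\theta$. The matrix $X=\sigma-I/d$ is Hermitian and traceless, with $\|X\|_1\ge4/3$ and $\|X-\Phi(X)\|_1\le2\delta\theta$. Hence
$$
\|(\mathrm{id}-\gamma\Phi)X\|_1\le(1-\gamma)\|X\|_1+2\delta\theta\le\Big(1-\gamma+\frac32\delta\theta\Big)\|X\|_1 .
$$
Testing $Z_\gamma$ on $(\mathrm{id}-\gamma\Phi)X$ gives the bound on $\xi_\gamma$.

Channels do not increase the trace distance, so $D(\Phi^t(\sigma),\sigma)\le t\delta\theta$. Thus
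$$
D(\Phi^t(\sigma),I/d)\ge\frac23-t\delta\theta .
$$
The left side can be at most $1/4$ only if $t\ge5/(12\delta\theta)\ge d^2/(768\,\delta\ln d)$.

Both gaps of $\Phi$ equal $\delta$, so these estimates give the lower bounds on $C_{\rm sens}$ and $C_{\rm mix}$. The upper bounds follow from Propositions 1 and 2. ∎

**Proof of Corollary 1.** For the upper bound, apply Lemma A.2 to the channel $e^{\mathcal L/\Delta}$ on $M_d^0$. For the lower bound, $\mathcal L=\Delta(\Phi_\star-\mathrm{id})$ generates a semigroup of unital channels, and all its eigenvalues on $M_d^0$ equal $-\Delta$. From
$$
e^{t\mathcal L}\sigma-\sigma=\int_0^te^{s\mathcal L}\mathcal L\sigma\,ds
$$
we obtain $D(e^{t\mathcal L}\sigma,\sigma)\le t\Delta\theta$. The argument of Theorem 2 then applies. ∎

**Proof of Corollary 2.** Let $\Psi(X)=\gamma_0\Phi_0(I_OXI_O)$. By (3), both $\Psi$ and $\gamma_0\Phi_0-\Psi$ are completely positive. By Proposition 4, so is $\Phi_\star-\Psi$. Form a Kraus family of $\Phi_\star$ by joining Kraus families of $\Psi$ and $\Phi_\star-\Psi$, and let $Q$ project onto the labels that belong to $\Psi$. The resulting state has correlation length zero, and
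$$
\langle Q_0\rangle=\gamma_0\frac md,\qquad
\langle Q_0Q_k\rangle=\gamma_0^2\,\frac md\,\operatorname{tr}\big(I_O\,\Phi_\star^{k-1}(\Phi_0(\sigma))\big).
$$
Lemma A.3(3) gives $D(\Phi_0(\sigma),\sigma)=p/m\le\theta$. Hence $\Phi_\star^{k-1}(\Phi_0(\sigma))$ is within distance $k\theta$ of $\sigma$, and the last trace is at least $1-k\theta$. In the stated range, $k\theta\le1/3$. Also $n\ge16$, so $\gamma_0\ge8/9$. By (2), the covariance is at least
$$
\gamma_0^2\,\frac md\Big(1-k\theta-\frac md\Big)\ge\frac{64}{81}\cdot\frac14\cdot\frac13>\frac1{16}. \qquad ∎
$$
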